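\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{The Square-Root Iteration Bound for Linear Programming is Conditionally Optimal, With or Without Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine the best possible exponent of the dimension in the iteration complexity of interior point methods for Linear Programming (LP), assuming that iterated functions are inherently sequential. We show unconditionally that, for every $\gamma>0$, $T$ applications of a Boolean circuit of size $s$ can be encoded in a sparse, polynomially conditioned LP problem with $T^{2+\gamma}s^{O(1)}$ variables. Consequently, a method that solves well-scaled LP problems to accuracy $1/n$ in $n^{1/2-\delta}$ rounds of linear algebra would give a polynomial parallel speed-up of every long iteration, including repeated squaring and hash chains. The result does not depend on the barrier, the neighbourhood or the search direction. We also treat the sub-problems of the Interior Point-Proximal Method of Multipliers (IP-PMM) of Pougkakiotis and Gondzio. If $\kappa$ is the ratio of the norm of the constraint matrix to the penalty parameter then, under the same assumption and up to logarithmic factors, $n^{\alpha}\kappa^{\beta}$ rounds suffice if and only if $2\alpha+\beta\geq 1$.
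\end{abstract}

\section{Introduction}

\par Interior Point Methods (IPMs) solve a Linear Programming (LP) problem with $n$ variables to accuracy $\varepsilon$ in $O(\sqrt n\log\frac1\varepsilon)$ Newton steps \cite{Renegar}, and the same holds for Semi-Definite Programming (SDP) \cite{NN}. The exponent $\frac12$ has stood since 1988. Up to logarithmic factors, $n$ can be replaced by the rank of the constraint matrix \cite{LS}, and a corresponding result was recently given for SDP \cite{SZ}, but the square root remains. First-order methods avoid the dimension, at the price of a polynomial dependence on the conditioning.

\par The Interior Point-Proximal Method of Multipliers (IP-PMM) of Pougkakiotis and Gondzio \cite{PGQP,PGSDP} combines an IPM with the regularization of Rockafellar \cite{Rock}, in order to obtain both polynomial complexity and better conditioned Newton systems. Their bound is $O(n^4\log\frac1\varepsilon)$ iterations, under the assumption that the data, the singular values of the constraint matrix and an optimal solution are all well scaled. This raises two questions. How far can the exponent be lowered on such benign problems? And can a combination of barrier and regularization need fewer iterations than the better of its two ingredients?

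\par The known lower bounds do not answer these questions. Todd and Ye \cite{TY} obtained a bound of order $n^{1/3}$ for a class of long-step methods. Deza, Nematollahi and Terlaky \cite{DNT} came within logarithmic factors of $\sqrt n$ for methods that follow the usual central path, by adding redundant constraints. The exponential bounds in \cite{ABGJ,AGV} also concern path-following methods, and need data of very large bit-size. The parallel lower bounds in \cite{BJLLS,DG} hide the objective behind an oracle, so they say nothing about a method that can factorize its data. Finally, LP is $\mathsf P$-hard \cite{DLR}, but in the usual reductions errors can double at every gate (see \cite{TX} and \cite[Section 2]{IKW}). A computation of length $T$ then requires $\log\frac1\varepsilon=\Omega(T)$, which leaves the dependence on $n$ unconstrained.

\par The closest earlier work is that of Kalai, Raz and Rothblum \cite{KRRo} on no-signaling proofs, and its application to LP by Kalai, Raz and Regev \cite{KRRe}. From it we take the idea of conditioning on a fingerprint of the state, so that errors accumulate slowly. The LP problems obtained from those proofs have quasi-polynomial size, and hence give no positive exponent of $n$.

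\par In this paper we encode $T$ steps of computation in a polynomially conditioned LP problem whose size is nearly quadratic in $T$ (Theorem \ref{thm:reduction}). If iterated functions cannot be parallelized, as is assumed in the design of time-lock puzzles \cite{RSW} and delay functions \cite{BBBF}, it follows that the exponent $\frac12$ is optimal among all methods whose iterations can be carried out in parallel. This holds already for LP, and under the assumptions of \cite{PGSDP} (Theorem \ref{thm:LP}). The same instances show that regularization cannot be traded against dimension (Theorem \ref{thm:PMM}). To the best of our knowledge, no method-independent lower bound with this exponent was known for LP. Some hypothesis is to be expected, since an unconditional bound would separate $\mathsf P$ from $\mathsf{NC}$.

\par Two constructions give the quadratic size. The first is a family of fingerprints whose collision probability is almost the reciprocal of the number of keys, and for which this fact has a short proof by linear inequalities. The second lets time supply the keys. Executing each step for every key and every fingerprint value would cost about $T^3$ variables. We instead execute consecutive parts of the computation under different keys, applied to a common checkpoint.

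\par Section \ref{sec:prelim} fixes the problems and the model of computation. Section \ref{sec:framework} explains how certain polynomial identities give rise to LP problems, and Section \ref{sec:analysis} constructs the identity that we need. The lower bounds are derived in Section \ref{sec:bounds}, and Section \ref{sec:conclusions} contains our conclusions.

\section{Preliminaries and Notation}\label{sec:prelim}

\subsection{Primal-Dual Pair of LP Problems}

\par For $A\in\mathbb R^{m\times n}$, we consider the pair
\begin{equation}\label{P}\tag{P}
\min_x\ c^\top x,\quad\text{s.t.}\ Ax=b,\ x\geq0,
\end{equation}
\begin{equation}\label{D}\tag{D}
\max_{y,z}\ b^\top y,\quad\text{s.t.}\ A^\top y+z=c,\ z\geq0.
\end{equation}
The data of all our problems are dyadic rationals with $O(\log n)$ bits. We call the pair \emph{well-scaled} if both problems are strictly feasible, $A$ has full row rank and singular values in $[1,2]$, $\|(b,c)\|_\infty\leq1$, and some optimal triple satisfies $\|(x^*,y^*,z^*)\|_\infty\leq2$. Written as an SDP with diagonal data, such a pair satisfies Assumptions 1 and 2 of \cite{PGSDP} with absolute constants. Its optimal value can be found to within $1/n$ in $O(\sqrt n\log n)$ Newton steps, for example by the method in \cite{YTM}.

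\subsection{A Proximal Sub-Problem}

\par With $c=0$ and zero proximal estimates, the sub-problem of the proximal method of multipliers is
\begin{equation}\label{eq:PMM}
\min_{x\geq0}\ \psi(x)\coloneqq\frac\mu2\|x\|_2^2+\frac1{2\mu}\|Ax-b\|_2^2 .
\end{equation}
Let $\kappa\geq1$ be a given upper bound for $\|A\|_2/\mu$, so that the Hessian has condition number at most $1+\kappa^2$. Up to logarithmic factors, \eqref{eq:PMM} is solved in $\sqrt n$ iterations by an IPM \cite{MA}, and in $\kappa$ iterations by the accelerated projected gradient method \cite{Nesterov}.

\subsection{Iterations and Parallel Time}

\par To count iterations independently of the method, we use the depth of Boolean circuits of polynomial size and bounded fan-in. A computation is \emph{shallow} if it has polylogarithmic depth. Arithmetic, sorting, matrix products and the solution of linear systems are shallow, even with polynomially many bits of precision (see \cite{Berkowitz}). Hence so are the computation of a Newton direction, a ratio test, and a search among polynomially many trial steps. A method that performs $I$ shallow iterations has depth $I(\log n)^{O(1)}$. Inexact methods such as that of \cite{PGSDP} are included, because their guarantees remain valid when the linear systems are solved exactly.

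\par An instance of the \emph{iteration problem} consists of a circuit $f$ with at most $s\geq2$ gates that maps bit strings of some length at most $s$ to strings of the same length, a starting string $u$, and an integer $T\geq1$. Its \emph{answer} is a designated bit of the $T$-th iterate $f^T(u)$.

\par We write $\avg_r$ for the uniform average over $r$, and $\|p\|_1$ for the sum of the absolute values of the coefficients of a polynomial $p$.

\section{Linear Programs from Certificates}\label{sec:framework}

\par In this section we set up a sparse variant of the lifting of Sherali and Adams \cite{SA}, in which we keep track of the size of the multipliers.

\paragraph{Symbols.} Let $\F$ be a finite field with $q$ elements. A \emph{symbol} is a name $v$ together with a \emph{true value} $v^*\in\F$. The true values will be determined by an instance of the iteration problem, but the reduction does not compute them. To each symbol we attach an indeterminate $\chi_v$, to be read as ``$v$ is correct'', and we compute modulo $\chi_v^2=\chi_v$. We set $e_v=1-\chi_v$ and $\chi_V=\prod_{v\in V}\chi_v$. The true assignment on a set $V$ of symbols is denoted by $V^*\in\F^V$.

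\paragraph{Local Inequalities.} A \emph{local inequality} consists of a set $W$ of symbols, a multilinear polynomial $p$ in $(\chi_v)_{v\in W}$ with integer coefficients, and an explicit list $\mathcal L\subseteq\F^W$, such that
\begin{enumerate}
\item[(a)] $W^*\in\mathcal L$, and
\item[(b)] for all $a,a'\in\mathcal L$, the value of $p$ is non-negative when $\chi_v$ is set to $1$ if $a_v=a'_v$ and to $0$ otherwise.
\end{enumerate}
Any integer polynomial that is non-negative on $\{0,1\}^W$ qualifies, with $\mathcal L=\F^W$. The product of two local inequalities is a local inequality, whose list consists of the unions of compatible entries of the two lists.

\paragraph{Certificates.} A \emph{term} is an expression $\pi\chi_Vp$, where $\pi>0$ is a real number and $p$ is a local inequality. We call $V$ its \emph{context}, and $\lceil\pi\rceil\,|\mathcal L|\,\|p\|_1$ its \emph{weight}. A \emph{certificate} for $F\leq F'$ is a representation of the polynomial $F'-F$ as a sum of terms, and its weight is the sum of their weights. It is \emph{plain} if all contexts are empty, in which case we write $F\preceq F'$.

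\par Certificates can be added, and multiplied by positive numbers. Plain certificates can also be multiplied by each other, and the weight is sub-multiplicative. We use the following three rules repeatedly.

\par If $v^*$ is a known function of $u_1^*$ and $u_2^*$, then the graph of that function, used as the list, gives
\begin{equation}\label{eq:gate}
e_v\preceq e_{u_1}+e_{u_2},\qquad\text{with weight at most }4q^2.
\end{equation}
If $v^*$ is a known linear form in $u_1^*,\dots,u_N^*$, we introduce symbols for the partial sums and add the corresponding instances of \eqref{eq:gate}, to obtain
\begin{equation}\label{eq:linear}
e_v\preceq\textstyle\sum_{i}e_{u_i},\qquad\text{with weight at most }4Nq^2.
\end{equation}
If $v^*$ itself is known, the list $\{v^*\}$ gives $e_v\preceq0$.

\paragraph{The Linear System.} Let $o$ be a symbol, and suppose that we have a certificate
\begin{equation}\label{eq:cert}
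\chi_o-1=\sum_{j=1}^J\pi_j\,\chi_{V_j}p_j,
\end{equation}
where $p_j$ has symbol set $W_j$ and list $\mathcal L_j$. Expand $\chi_{V_j}p_j=\sum_Up_{j,U}\chi_U$. For every monomial $\chi_U$ that occurs, and every $a\in\F^U$, introduce a variable $\xi(U,a)\geq0$. Impose the equations
\begin{equation}\label{eq:system}
\xi(\emptyset)=1,\qquad \xi(\{o\},0)=0,\qquad\sum_Up_{j,U}\,\xi(U,a|_U)-\zeta_{j,a}=0.
\end{equation}
The last of these is imposed, with a new slack variable $\zeta_{j,a}\geq0$, for every $j$ and every $a\in\F^{V_j\cup W_j}$ with $a|_{W_j}\in\mathcal L_j$. This is a system $Ax=b$, $x\geq0$, in which $A$ is integral and $b$ is the first unit vector. Writing it down requires neither the true values nor the multipliers $\pi_j$. A context costs nothing in weight, but it multiplies the number of equations by up to $q^{|V_j|}$.

\paragraph{Fingerprints.} An \emph{$(N,k,\theta,\omega)$-fingerprint} is a family of linear maps $H_r\colon\F^N\to\F^k$, indexed by \emph{keys} $r\in\F^k$, with the following property. Given symbols $u_1,\dots,u_N$, one can introduce symbols whose true values are known linear forms in $u_1^*,\dots,u_N^*$, among them a $k$-tuple $V_r$ with $V_r^*=H_r(u_1^*,\dots,u_N^*)$ for each $r$, such that
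\begin{equation}\label{eq:finger}
e_{u_i}\avg_r\chi_{V_r}\preceq\theta\,e_{u_i},\qquad i=1,\dots,N,
\end{equation}
each with weight at most $\omega$. These certificates must not depend on the true values. We call $(u_1,\dots,u_N)$ the \emph{message}, and $V_r$ its \emph{digest} under the key $r$.

\section{Construction and Analysis}\label{sec:analysis}

\par We begin with an outline. Lemma \ref{lem:LP} shows that the system \eqref{eq:system} decides the value of $o$ robustly. Lemmas \ref{lem:compose} and \ref{lem:finger} construct fingerprints with $\theta$ close to $q^{-k}$. These are used to define a potential, which measures the error at a given time, and whose behaviour over a single step is described in Lemma \ref{lem:local}. Lemma \ref{lem:block} bounds the growth of the potential over long blocks of steps, and Theorem \ref{thm:reduction} counts the variables. The exponents written as $O(1)$ in this section are absolute constants, unless stated otherwise.

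\begin{lemma}\label{lem:LP}
Suppose that every term in \eqref{eq:cert} has weight at most $\omega$, and let $Ax=b$ be the system \eqref{eq:system}. If $o^*=1$, it has an integral solution $x\geq0$ with $\|x\|_2^2\leq2J\omega^2+1$. If $o^*=0$, there is a vector $y$ with $A^\top y\leq0$, $b^\top y=1$ and $\|y\|_2^2\leq J\omega^2+2$.
\end{lemma}
\begin{proof}
Let $o^*=1$. Set $\xi(U,a)=1$ if $a=U^*$, and $\xi(U,a)=0$ otherwise. At most $J\omega+1$ of these variables are non-zero. The resulting slack $\zeta_{j,a}$ vanishes unless $a|_{V_j}=V_j^*$. In that case it is the value of $p_j$ on the agreement pattern of $a|_{W_j}$ and $W_j^*$, which both lie in $\mathcal L_j$. It is therefore an integer in $[0,\|p_j\|_1]$, and this case occurs for at most $|\mathcal L_j|$ assignments $a$. The first claim follows.

\par Let $o^*=0$. Give the multipliers $1$ and $-1$ to the first two equations. For each $j$, give the multiplier $\pi_j$ to the equation in which $a$ is the true assignment. All other multipliers are zero. By the identity \eqref{eq:cert}, the coefficients of all the variables $\xi$ cancel, while those of the slack variables are non-positive.
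\end{proof}

\par Reed--Solomon codes have the collision probability that we need, but their obvious certificate lists every possible message. A long message can instead be compressed in $d$ stages, as in the sum-check protocol \cite{LFKN}. However, this uses $d$ keys, and one unlucky key causes a collision. In the next lemma, a stage that fails is attempted again with the following key, so that a collision requires almost all keys to be unlucky. Repeating a failed step in this way is reminiscent of the noisy search in \cite{FRPU}.

\begin{lemma}\label{lem:compose}
Given an $(N,k,\theta,\omega)$-fingerprint with $\theta\leq1$, let $h,d,\ell$ be positive integers with $d\leq\ell$ and $h\ell k\leq N$. Then there is a fingerprint with parameters
\[
\big(h^d,\ \ k\ell,\ \ (k+1)^\ell\theta^{\ell-d},\ \ \omega\,q^{O(k\ell)}\big).
\]
\end{lemma}
\begin{proof}
Place the $h^d$ message symbols at the leaves of a complete $h$-ary tree of height $d$. A new key is a sequence $r=(r_1,\dots,r_\ell)$ of old keys. For every internal node $\nu$ and every round $j=1,\dots,\ell$, we define a message $M_{\nu,j}$, and we let $Z_{\nu,j}$ be its digest under $r_j$. If the children of $\nu$ are leaves, $M_{\nu,j}$ consists of their symbols. Otherwise it consists of all digests $Z_{\nu',j'}$, where $\nu'$ is a child of $\nu$ and $j'<j$. In either case it has at most $h\ell k$ symbols, and we pad it with symbols of true value zero.

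\par Notice that $M_{\nu,j}$ depends only on $r_1,\dots,r_{j-1}$. For each such prefix, we apply the given fingerprint to it once. The new digest is
\[
V_r=(Z_{\mathrm{root},1},\dots,Z_{\mathrm{root},\ell}),
\]
and its true value is linear in the message.

\par Fix a leaf $u$, with ancestors $\nu_1,\dots,\nu_d=\mathrm{root}$. For a given $r$, consider the following decision tree on the indeterminates. It maintains a height $i$ and a witness, initially $0$ and $u$. In round $j$ it reads the $k$ symbols of $Z_{\nu_{i+1},j}$ in order. If all of them have $\chi=1$, the round is a \emph{miss}. Otherwise the first one with $\chi=0$ becomes the witness, and $i$ increases by one. The procedure stops when $i=d$, or after $\ell$ rounds.

\par There are at most $(k+1)^\ell$ possible sequences $S$ of outcomes, and this set does not depend on $r$. The indicator $I_S(r)$ of $S$ is a product of factors of the form $\chi_v$ and $e_v$, and $\sum_SI_S(r)=1$. If $S$ reaches height $d$, then $I_S(r)\chi_{V_r}=0$. Hence
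\begin{equation}\label{eq:tree}
e_u\chi_{V_r}\preceq\sum_{S\text{ not reaching }d}e_uI_S(r).
\end{equation}

\par Fix a sequence $S$ in this sum. It has $\ell$ rounds, of which more than $\ell-d$ are misses. Let $P_j$ be the product of $e_u$ and the factors of $I_S(r)$ that belong to the first $j$ rounds. It depends only on $r_1,\dots,r_j$, and in every round we have $\avg_{r_j}P_j\preceq P_{j-1}$.

\par Suppose that round $j$ is a miss at height $i$, with witness $v$. Then $v$ is a symbol of $M_{\nu_{i+1},j}$, since it is either the leaf $u$ or was found at $\nu_i$ in an earlier round. Moreover, $P_{j-1}e_v=P_{j-1}$. Multiplying \eqref{eq:finger}, for this message and this symbol, by the local inequality $P_{j-1}$, we get
\[
\avg_{r_j}P_j\preceq\theta P_{j-1}.
\]
Averaging successively over $r_\ell,\dots,r_1$ yields $\avg_re_uI_S(r)\preceq\theta^{\ell-d}e_u$. Together with \eqref{eq:tree}, this is the required inequality.

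\par There are $q^{k\ell}$ keys, and at most $q^{k\ell}$ sequences $S$. Apart from the given certificates, every local inequality used above involves $O(k\ell)$ symbols and has weight $q^{O(k\ell)}$. This gives the bound on the weight.
\end{proof}

\begin{lemma}\label{lem:finger}
Fix an integer $\lambda\geq2$. For every sufficiently large power of two $t$, let
\[
q=t^\lambda,\qquad k=3\lambda^2t,\qquad B=q^k,\qquad K=B^{1/\lambda}=t^k.
\]
Then there is a $\big(t^t,\,k,\,K^4/B,\,B^{O(1)}\big)$-fingerprint.
\end{lemma}
\begin{proof}
We start from $H_r(u)=\sum_{i=1}^tu_ir^{i-1}$, for $r\in\F$. Distinct polynomials of degree less than $t$ agree at fewer than $t$ points. Thus $e_{u_i}(t-\sum_r\chi_{V_r})$ is a local inequality, whose list consists of the $q^t$ messages together with their evaluations. This gives a $(t,1,q^{-(1-1/\lambda)},4q^{t+1})$-fingerprint.

\par Apply Lemma \ref{lem:compose} with $h=\lfloor t/(3\lambda)\rfloor$, $d=3$ and $\ell=3\lambda$. The result has message length $\lfloor t/(3\lambda)\rfloor^3$, digest length $3\lambda$, weight $B^{O(1)}$, and collision bound
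\[
\theta_1=\big(2q^{-(1-1/\lambda)^2}\big)^{3\lambda}\leq1.
\]
For large $t$ this message length is at least $3\lambda^2t^2$, so we may apply the lemma again, with $h=d=t$ and $\ell=\lambda t$. We obtain message length $t^t$, digest length $k$, weight $B^{O(1)}$, and collision bound
\[
(3\lambda+1)^{\lambda t}\,\theta_1^{(\lambda-1)t}\leq4^kB^{-(1-1/\lambda)^3}\leq B^{1/\lambda}B^{-1+3/\lambda}=K^4/B.\qedhere
\]
\end{proof}

\par We now introduce the computation. Let an instance $(f,u,T)$ be given. We evaluate one gate per step, and copy the outputs of $f$ to its inputs after every $s$ such steps. This produces configurations $C_0,C_1,\dots$ of at most $2s$ bits each, where $C_0$ is known and each bit of $C_{\tau+1}$ is a known function of at most two bits of $C_\tau$. From time $T(s+1)$ on, we let the configuration stay constant. It then contains the answer.

\par Fix an integer $L_0\geq1$, and use Lemma \ref{lem:finger} with $\lambda=30L_0$. Let $t$ be the least power of two that is sufficiently large in terms of $L_0$, and satisfies
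\begin{equation}\label{eq:choice}
w\coloneqq t^t\geq2s(L_0+1),\qquad B^{L_0}>T(s+1).
\end{equation}
Let $L\leq L_0$ be the least integer with $B^L>T(s+1)$. For $0\leq j\leq L$, a \emph{block of level $j$} is an interval of $B^j$ times in $\{0,\dots,B^L-1\}$ that starts at a multiple of $B^j$.

\par The \emph{record} at time $\tau$ is the tuple of configurations at the times $B^i\lfloor\tau/B^i\rfloor$, $i=0,\dots,L$, padded with zeros to length $w$. Nested checkpoints of this kind are familiar from \cite{Bennett}. We say that $\tau$ \emph{covers} $\tau'$ if each entry of the record at $\tau'$ is a known function of at most two entries of the record at $\tau$. From the definition of the records,
\begin{equation}\label{eq:cover}
\tau\text{ covers }\tau+1,\qquad\text{and each time in a block covers the first time of that block.}
\end{equation}

\par For each $\tau$ we introduce $w$ new symbols for its record, and apply the fingerprint to them. These symbols, and all those derived from them, are said to \emph{belong} to $\tau$. We number the keys $0,\dots,B-1$, denote the digests by $V_{\tau,r}$, and define
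\[
Y_{\tau,r}=\chi_{V_{\tau,r}},\qquad g_\tau=\avg_rY_{\tau,r},\qquad G_\tau=g_\tau^5,\qquad E_\tau=1-G_\tau,\qquad\sigma_\tau=\sum_ve_v,
\]
where the last sum runs over the record at $\tau$. The potential $E_\tau$ stands for the probability that this record is wrong. Each of $g_\tau$, $G_\tau$ and $E_\tau$ is an average of local inequalities, so it has a plain certificate of non-negativity, of weight $B^{O(1)}$. Finally, set $\Delta=B^{-4}$.

\begin{lemma}\label{lem:local}
The following relations hold with weight $B^{O(1)}$.
\begin{enumerate}
\item[\textnormal{(a)}] $E_\tau\preceq K\sigma_\tau$, and $e_v\preceq2E_\tau$ for each symbol $v$ of the record at $\tau$.
\item[\textnormal{(b)}] $\sum_rY_{\tau,r}E_\tau\preceq K^5E_\tau$.
\item[\textnormal{(c)}] If $\tau$ covers $\tau'$ then, for every $r$,
\[
(1-Y_{\tau',r})G_\tau\preceq\Delta E_\tau,\qquad E_{\tau'}G_\tau\preceq\Delta E_\tau,\qquad E_{\tau'}\preceq(1+\Delta)E_\tau.
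\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\theta=K^4/B$, and notice that $10kw\leq K$ for large $t$. Combining $1-\chi_V\preceq\sum_{v\in V}e_v$ with \eqref{eq:linear} gives the first of the relations
\begin{equation}\label{eq:union}
1-Y_{\tau,r}\preceq k\sigma_\tau,\qquad E_\tau\preceq5(1-g_\tau)\preceq5k\sigma_\tau .
\end{equation}
The second follows from the identity $5(1-g)-(1-g^5)=(1-g)\sum_{i<5}(1-g^i)$. For a symbol $v$ of the record, \eqref{eq:finger} reads $e_vg_\tau\preceq\theta e_v$, and hence $e_vG_\tau\preceq\theta^5e_v$. Therefore
\[
e_v=e_vG_\tau+e_vE_\tau\preceq\theta^5e_v+E_\tau .
\]
As $\theta^5\leq\frac12$, this proves (a). It also shows that $\sigma_\tau\preceq2wE_\tau$.

\par For (b), we have
\[
Bg_\tau E_\tau\preceq5kB\,g_\tau\sigma_\tau\preceq5kB\theta\,\sigma_\tau\preceq10kwK^4E_\tau\preceq K^5E_\tau .
\]
For (c), rule \eqref{eq:gate} gives $\sigma_{\tau'}\preceq2w\sigma_\tau$. By \eqref{eq:union}, both $1-Y_{\tau',r}$ and $E_{\tau'}$ are then $\preceq K\sigma_\tau$. Since $\lambda\geq22$,
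\[
K\sigma_\tau G_\tau\preceq2wK\theta^5E_\tau\preceq K^{22}B^{-5}E_\tau\preceq\Delta E_\tau,
\]
which proves the first two claims. The third follows from $E_{\tau'}=E_{\tau'}G_\tau+E_{\tau'}E_\tau$.

\par Each derivation uses a bounded number of products, and of sums with $B^{O(1)}$ summands. All weights are therefore $B^{O(1)}$.
\end{proof}

\par Chaining part (c) over $T$ steps would lose a factor $(1+\Delta)^T$, which is exponentially large because $B$ is only a small power of $T$. The next lemma avoids this loss. Within a block, the $r$-th sub-block is analyzed on the condition that the $r$-th digest of the block's first record is correct. By part (b), an error present at the start of the block meets this condition in only a few of the $B$ sub-blocks, and in the others it has almost no room to grow.

\begin{lemma}\label{lem:block}
Let $\eta_0=0$ and $\eta_{j+1}=2K^5\eta_j+8B\Delta$. Then $\eta_j\leq B^{-2}$ for $j\leq L$, and every block $[a,a']$ of level $j$ has a certificate for
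\[
E_{a'}\leq(1+\eta_j)E_a .
\]
For $j=0$ the certificate is empty. For $j\geq1$ it is the sum of two parts:
\begin{enumerate}
\item[\textnormal{(i)}] the certificates of the $B$ sub-blocks, where the $r$-th one is multiplied by a number in $[1,2]$ and has $V_{a,r}$ added to all of its contexts;
\item[\textnormal{(ii)}] a plain certificate of weight $B^{O(1)}$, whose symbols belong to the first and last times of the sub-blocks.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $K^{5L}\leq B^{1/6}$, so $\eta_j\leq8B^{-3}L(2K^5)^L\leq B^{-2}$ for large $t$. We construct the certificates by induction on $j$, the case $j=0$ being trivial.

\par Let $[a_r,a_r']$, $0\leq r<B$, be the sub-blocks, and abbreviate $\eta=\eta_{j-1}$ and $Y_r=Y_{a,r}$. Adding $V_{a,r}$ to the contexts of the $r$-th certificate gives a certificate for
\begin{equation}\label{eq:inside}
Y_r(E_{a_r'}-E_{a_r})\leq\eta\,Y_rE_{a_r}.
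\end{equation}
All the remaining steps use plain certificates. By \eqref{eq:cover}, $a_r$ covers $a$. Since $E_{a_r'}-E_{a_r}=G_{a_r}-G_{a_r'}$, Lemma \ref{lem:local}(c) gives
\begin{equation}\label{eq:outside}
(1-Y_r)(E_{a_r'}-E_{a_r})\preceq(1-Y_r)G_{a_r}\preceq\Delta E_{a_r}.
\end{equation}
Next, we separate old errors from new ones, using $1=E_a+G_a$:
\begin{equation}\label{eq:split}
\begin{split}
Y_rE_{a_r}\preceq Y_rE_a+G_aE_{a_r}&=Y_rE_a+E_{a_r}-E_a+E_aG_{a_r}\\
&\preceq Y_rE_a+(1+\Delta)E_{a_r}-E_a .
\end{split}
\end{equation}
The sum of \eqref{eq:inside}, \eqref{eq:outside} and $\eta$ times \eqref{eq:split} yields
\[
E_{a_r'}\leq(1+\eta+2\Delta)E_{a_r}-\eta E_a+\eta Y_rE_a .
\]
With the convention $a_{-1}'=a$, we also have $E_{a_r}\preceq(1+\Delta)E_{a_{r-1}'}$, again by \eqref{eq:cover} and Lemma \ref{lem:local}(c). Set
\[
D_r=E_{a_r'}-E_a,\qquad\rho=(1+\eta+2\Delta)(1+\Delta).
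\]
Then $D_{-1}=0$ and $\rho-1-\eta\leq4\Delta$, so we have a certificate for
\[
D_r\leq\rho D_{r-1}+(4\Delta+\eta Y_r)E_a .
\]
Multiply it by $\rho^{B-1-r}$, and sum over $r$. Since $\rho^B\leq(1+2B^{-2})^B\leq2$, Lemma \ref{lem:local}(b) gives
\[
D_{B-1}\leq2\sum_r(4\Delta+\eta Y_r)E_a\preceq(8B\Delta+2K^5\eta)E_a=\eta_jE_a .
\]
Each inequality \eqref{eq:inside} was used exactly once, with multiplier $\rho^{B-1-r}$. The other $O(B)$ inequalities have weight $B^{O(1)}$ and involve only the stated times.
\end{proof}

\par We can now state the reduction, which does not rely on any hypothesis.

\begin{theorem}\label{thm:reduction}
For every $\gamma>0$ there are a constant $c_\gamma$ and a uniform shallow algorithm, of size polynomial in $Ts$, with the following property. Given an instance of the iteration problem, it outputs a power of two $\Gamma\leq T^\gamma s^{c_\gamma}$ and an integral matrix $A$ with at most $T^2\Gamma$ rows and columns, each of $\ell_1$-norm at most $\Gamma$. With $b$ denoting the first unit vector:
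\begin{enumerate}
\item[\textnormal{(i)}] if the answer is $1$, there is an integral $x\geq0$ with $Ax=b$ and $\|x\|_2^2\leq T\Gamma$;
\item[\textnormal{(ii)}] if the answer is $0$, there is a $y$ with $A^\top y\leq0$, $b^\top y=1$ and $\|y\|_2^2\leq T\Gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $o$ be the symbol of the last record that holds the answer. The record at time $0$ is known, so $\sigma_0\preceq0$. Lemmas \ref{lem:local}(a) and \ref{lem:block} give certificates for
\[
e_o\leq2E_{B^L-1}\leq2(1+\eta_L)E_0\leq2(1+\eta_L)K\sigma_0\leq0 .
\]
Their sum has the form \eqref{eq:cert}. We take $A$ from the associated system \eqref{eq:system}.

\par Unrolling Lemma \ref{lem:block}, we assign each term to the block in whose part (ii) it originates. The terms added in the last display are assigned to the block of level $L$. There are at most $B^L$ blocks of positive level, each with $B^{O(1)}$ terms. Since multipliers grow by at most a factor of $2$ per level, and $2^{L+1}\leq B$, every term has weight $B^{O(1)}$. By Lemma \ref{lem:LP}, statements (i) and (ii) hold with the bound $B^{L+O(1)}$.

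\par Each context is a union of at most $L$ digests, so it has at most $B^L$ assignments. Each term therefore produces at most $B^{L+O(1)}$ rows, of $\ell_1$-norm $B^{O(1)}$. It follows that $A$ has at most $B^{2L+O(1)}$ rows and columns.

\par The column of a slack variable has a single non-zero entry. Consider the column of $\xi(U,a)$. If $\chi_U$ occurs in term $j$, then $U\supseteq V_j$, so the column meets at most $|\mathcal L_j|$ rows of that term. The symbols in $U$ belong to at most $L+2B$ different times. Unless term $j$ is assigned to the block of level $L$, its context contains a digest of the first record of the parent block. The parent must then start at one of those times. This leaves at most $1+(L+2B)LB$ possible blocks, and so the column has $\ell_1$-norm $B^{O(1)}$.

\par By the choice of $L$, we have $B^L\leq BT(s+1)\leq TB^2$. All the required bounds thus hold with $\Gamma=B^{C}$, for an absolute integer constant $C$. Doubling $t$ at most cubes $B=(t^t)^{3\lambda^3}$. The minimality of $t$ in \eqref{eq:choice} therefore gives $B\leq T^{3/L_0}s^{c'}$, where $c'$ depends only on $L_0$. Choosing $L_0\geq3C/\gamma$ yields $\Gamma\leq T^\gamma s^{c_\gamma}$.

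\par It remains to check that $A$ can be written down in parallel; here the implied constants may depend on $\gamma$. A term is specified by a block and a bounded number of keys, positions and outcome sequences, that is, by $O(\log(Ts))$ bits. It involves polylogarithmically many symbols, because $q$ and $k$ are polylogarithmic in $B$. Its monomials and the entries of its list can be enumerated independently of all other terms. The coefficients needed in \eqref{eq:linear} are found by applying the maps $H_r$ to unit vectors, which takes $O(\log B)$ rounds of shallow operations. Finally, repeated column names are identified by sorting.
\end{proof}

\section{Lower Bounds on the Number of Iterations}\label{sec:bounds}

\par We now combine Theorem \ref{thm:reduction} with the following hypothesis.

\begin{assumption}\label{ass:seq}
For every $\delta>0$ there are arbitrarily large integers $p$ such that the iteration problem with $T=s^p$ cannot be solved by circuits of size polynomial in $s$ and depth $O(T^{1-\delta})$.
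\end{assumption}

\begin{remark}
This is a worst-case form of the assumption made in \cite{BBBF,RSW}, and a single hard family of circuits suffices for it. If it failed, one fixed polynomial speed-up would apply to all sufficiently long iterations. For example, $u^{2^T}$ modulo any given integer could then be computed in depth $O(T^{1-\delta})$ without factoring the modulus. Our reduction is uniform and deterministic. The assumption and the theorems below can therefore be read for uniform, non-uniform or randomized circuits, provided that the same choice is made throughout.
\end{remark}

\begin{theorem}\label{thm:LP}
Let $\delta\in(0,\frac12)$. Given Assumption \ref{ass:seq}, no circuits of polynomial size and depth $O(n^{1/2-\delta})$ approximate the optimal value of every well-scaled pair \eqref{P}--\eqref{D} with $n$ variables to within $1/n$. In particular, no method with shallow iterations attains accuracy $\varepsilon$ on all such pairs in
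\[
n^{1/2-\delta}\big(\log\tfrac n\varepsilon\big)^{O(1)}
\]
iterations.
\end{theorem}
\begin{proof}
Take $A$, $b$ and $\Gamma$ from Theorem \ref{thm:reduction}, with $\gamma=\delta/4$. The bounds on the rows and columns give $\|A\|_2\leq\Gamma$. Let $R$ be a power of two with $T\Gamma\leq R^2<4T\Gamma$, set $\varepsilon_0=1/(2\Gamma R^3)$, and consider
\[
\min_{x,\,v^+,\,v^-\geq0}\ \varepsilon_0\mathbf 1^\top x+\mathbf 1^\top(v^++v^-),\qquad\text{s.t.}\quad\Gamma^{-1}Ax+v^+-v^-=\varepsilon_0b .
\]
Add variables with unit cost and zero columns, until there are $n=16\Gamma R^4\leq256T^2\Gamma^3$ in total.

\par The singular values of the constraint matrix lie in $[\sqrt2,\sqrt3]$. The primal problem is strictly feasible, and so is the dual, at the origin. The point with $v^+=\varepsilon_0b$ and all other entries zero is feasible, with value $\varepsilon_0$. Hence primal optimal solutions have entries at most $1$. Dual feasible points have entries in $[-1,1]$, and slacks at most $2$. The pair is therefore well-scaled.

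\par If the answer is $1$, the integral vector in Theorem \ref{thm:reduction}(i) has $\ell_1$-norm at most $R^2$. Multiplying it by $\varepsilon_0\Gamma$ gives a feasible point of value at most $\varepsilon_0^2\Gamma R^2=\varepsilon_0/(2R)$. If the answer is $0$, every feasible point satisfies
\[
y^\top(v^+-v^-)=\varepsilon_0-\Gamma^{-1}y^\top Ax\geq\varepsilon_0,
\]
so its value is at least $\varepsilon_0/R$. The two bounds differ by $4/n$, and an approximation to within $1/n$ reveals the answer.

\par Now let $T=s^p$ with $p\geq4c_\gamma/\delta$, so that $\Gamma\leq T^{\delta/2}$. Composing the reduction with circuits as in the statement would solve the iteration problem in polynomial size and depth
\[
O\big(T^{1-2\delta}\Gamma^{3/2}\big)+(\log T)^{O(1)}=O(T^{1-\delta}).
\]
Since this holds for all large $p$, it contradicts Assumption \ref{ass:seq}. The last claim follows by taking $\varepsilon=1/n$ and decreasing $\delta$.
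\end{proof}

\par The dimension of our instances is about $T^2$, while the product of their primal and dual norms is about $T$. They are thus hard for IPMs and for first-order methods at the same time, which answers the second question of the introduction.

\begin{theorem}\label{thm:PMM}
Let $\alpha,\beta\geq0$. Given Assumption \ref{ass:seq}, the minimum of \eqref{eq:PMM} can be approximated to within $\frac14$ by circuits of size $(n\kappa)^{O(1)}$ and depth $n^\alpha\kappa^\beta(\log(n\kappa))^{O(1)}$, for all instances with $m\leq n$, if and only if $2\alpha+\beta\geq1$.
\end{theorem}
\begin{proof}
If $2\alpha+\beta\geq1$, then $n^\alpha\kappa^\beta\geq\min\{\sqrt n,\kappa\}$, and one of the two methods recalled in Section \ref{sec:prelim} suffices.

\par Suppose that $2\alpha+\beta=1-2\delta$, with $\delta>0$. Take $A$, $b$ and $\Gamma$ from Theorem \ref{thm:reduction} with $\gamma=\delta/8$, and add zero columns until $n=T^2\Gamma$. Choose $R$ as in the previous proof, and set $\mu=1/(2R^2)$. We may then take $\kappa=8T\Gamma^2$.

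\par If the answer is $1$, then $\min\psi\leq\mu R^2/2=\frac14$. If it is $0$, every $x\geq0$ satisfies $y^\top(b-Ax)\geq1$. Hence $\|Ax-b\|_2\geq1/R$, and $\min\psi\geq1$. An approximation to within $\frac14$ therefore reveals the answer.

\par For $T=s^p$ with $p\geq8c_\gamma/\delta$, we have $\Gamma\leq T^{\delta/4}$, and
\[
n^\alpha\kappa^\beta=O\big(T^{2\alpha+\beta}\Gamma^{\alpha+2\beta}\big)=O\big(T^{1-2\delta}\Gamma^2\big)=O\big(T^{1-3\delta/2}\big).
\]
Circuits as in the statement would again contradict Assumption \ref{ass:seq}.
\end{proof}

\begin{remark}
Both lower bounds extend to SDP, by taking diagonal data. Since $m\leq n$ in our instances, the exponent $\frac12$ also cannot be lowered in bounds stated in terms of the rank or the number of constraints. The theorems concern rounds of parallel computation. They do not bound the total number of arithmetic operations, and they do not cover a method that hides a long sequential computation inside one iteration.
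\end{remark}

\section{Conclusions}\label{sec:conclusions}

\par In this paper we showed that a well-scaled LP problem with $n$ variables can simulate almost $\sqrt n$ consecutive applications of an arbitrary small circuit. Unless all such iterations admit a polynomial parallel speed-up, the exponent of the classical IPM bound is therefore the best possible for LP. Regularization improves the conditioning of each Newton system, but under the same assumption it yields no bound of the form $n^\alpha\kappa^\beta$ beyond those already implied by the interior point and first-order rates.

\par Two questions remain open. Our instances use only logarithmically many bits of accuracy, so they do not show whether the factors $\sqrt n$ and $\log\frac1\varepsilon$ must multiply. Moreover, the size of the construction is polynomial in the memory of the simulated computation. Removing this dependence would allow Assumption \ref{ass:seq} to be replaced by the weaker statement that some polynomial-time computation, with unrestricted memory, has no polynomial parallel speed-up.

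\end{document}
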